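# The Limits of Myopic Testing: Equal-Mean Selection Is NP-Hard, and Myopic Optimality Does Not Imply Greedy Solvability

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear optimization with testing, the objective coefficients are independent random variables, and each can be observed at a common cost before a feasible solution is chosen. Attias (2016) studies coefficients with equal means. That thesis states that a threshold policy is optimal for selecting one of $N$ alternatives, and proves that a myopic stopping rule is optimal over polymatroids. It also conjectures that a myopic policy can be optimal only if a greedy algorithm solves the deterministic problem. We show how far these statements can go.

1. Selection with equal means and equal costs is strongly NP-hard. The threshold policy is not optimal, and for non-negative weights its worst-case ratio is exactly $2/3$.
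2. The myopic stopping rule is optimal for all equal-mean distributions and all costs if and only if the deterministic optimum satisfies a triangle inequality. It is optimal for all *non-negative* equal-mean distributions and all costs if and only if Edmonds' greedy algorithm solves the problem for non-negative weights.
3. When coefficients may take both signs, the conjecture is false. Every 0/1 polytope is affinely isomorphic to a face of an integer polytope, with polynomially bounded coordinates, on which myopic stopping is optimal for all equal-mean distributions and the entire myopic policy is optimal for all i.i.d. distributions. Deterministic optimization over such polytopes can be strongly NP-hard.

## 1 Introduction

A decision-maker wishes to maximize $\sum_i W_ix_i$ over a finite set $X\subset\mathbb R^N$. The coefficients $W_i$ are independent, with known distributions and a common mean $\mu$. She may test coefficients one at a time, paying $c>0$ to learn each value, and then returns some $x\in X$. Her profit is the objective value less the testing costs. This model is the subject of Attias (2016), which we call *the thesis*.

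As an example, take two projects with expected revenue $2$ each, and let $c=1$. The first pays $110.9$ with probability $0.01$ and $0.9$ otherwise. The second pays $20$ with probability $0.1$ and $0$ otherwise. Policy 1 of the thesis tests the first project, whose upper testing threshold is higher ($10.9$ against $10$), and earns $2.089$ in expectation. Testing the second project, and taking the first untested if the result is $0$, earns $2.8$. Hence Theorem 2.13 of the thesis, which asserts that Policy 1 is optimal, is incorrect. We will see that no efficient rule can replace that policy unless P = NP.

**Myopic Decisions.** The *myopic gain* of a coefficient is the expected advantage of testing it and then stopping, over stopping at once. The *myopic stopping rule* stops when no gain is positive. The *myopic policy* follows this rule, and otherwise tests a coefficient of largest gain. Every problem for which the thesis finds these rules optimal has a greedy deterministic algorithm. Its final section conjectures that this is necessary, and asks more generally for necessary conditions for myopic optimality.

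### 1.1 Our Results

**Selection with Testing.** For non-negative weights with equal means, Policy 1 earns at least $2/3$ of the optimum, and this constant is tight already for two alternatives (Theorem 2.3). Finding an optimal policy is strongly NP-hard under exactly the assumptions of the thesis (Theorem 2.4).

**Necessary and Sufficient Conditions.** Theorem 3.2 characterizes the sets $X$ on which myopic stopping is optimal for all equal-mean distributions and all costs. For non-negative coefficients, Theorem 3.3 shows that the condition forces the greedy structure of a polymatroid. In this setting the stopping theorem of the thesis (its Theorem 3.11) extends to no essentially new feasible region.

**Counterexamples to the Conjecture.** With coefficients of both signs, myopic optimality puts no restriction on which 0/1 polytopes occur as faces (Theorem 3.4). In particular, there is a strongly NP-hard problem on which the myopic policy is optimal for every i.i.d. distribution, every cost and every state. These are the quantifiers under which the thesis treats spanning trees. A variant is NP-hard for positive weights, at the price of requiring distributions that are symmetric about their mean (Proposition 3.7). In both examples the feasible vectors are integral but not 0/1, and the myopic policy is optimal without being efficiently computable.

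### 1.2 Related Work

Selection with testing is a special case of Pandora's problem with nonobligatory inspection, a variant of the model of Weitzman (1979). It was studied by Guha et al. (2008), Doval (2018), and Beyhaghi and Kleinberg (2019). Attias et al. (2017) continue the work of the thesis. We have not examined that paper, and our correction refers only to the thesis. The general problem has a PTAS, and its decision version is in NP (Fu et al. 2023; Beyhaghi and Cai 2023). Beyhaghi et al. (2026) extend the PTAS to several selections.

The closest hardness result is that of Fu et al. (2023). Their reduction is from Partition, and uses unequal means, unequal costs and exponentially small probabilities. Ours removes all three features, but uses larger supports. We borrow two of their ideas: holding one high-threshold alternative in reserve, and measuring a policy against Weitzman's value.

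Myopic stopping is optimal whenever gains cannot increase. This is the classical monotone case (Chow et al. 1971), and it is Theorem 4.3 of the thesis. Related notions of diminishing returns appear in Golovin and Krause (2011) and Chen and Waggoner (2016). Our contribution is to determine which feasible regions have this property. Olszewski and Weber (2015) ask an analogous question about utility functions under obligatory inspection. Theorem 3.3 is in the spirit of the greedy characterization of matroids (Edmonds 1971). The form of Theorem 3.4 follows the face-universality theorem of Billera and Sarangarajan (1996), although the construction is different.

## 2 Selection with Testing

We first recall how the problem relates to obligatory testing. We then find the exact guarantee of Policy 1, and finally prove hardness.

### 2.1 Problem Formulation

Exactly one of $N$ edges must be selected. The upper threshold $\theta_i$ of edge $i$ is defined by $\mathbb E(W_i-\theta_i)^+=c$. Put $\kappa_i=\min\{W_i,\theta_i\}$, so that $\mathbb E\kappa_i=\mu-c$.

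A state $(U,y)$ consists of the untested edges and the largest tested weight, initially $-\infty$. The optimal expected profit satisfies $J(\emptyset,y)=y$ and, for $U\ne\emptyset$,

$$J(U,y)=\max\Big\{y,\ \mu,\ \max_{i\in U}\big(-c+\mathbb E\,J(U-i,\max\{y,W_i\})\big)\Big\}.\tag{1}$$

Let $R(U,y)$ solve the same recursion without the option $\mu$.

**Fact 2.1** (Weitzman 1979; Kleinberg et al. 2016). *We have $R(U,y)=\mathbb E\max\{y,\max_{i\in U}\kappa_i\}$. This value is attained by testing in non-increasing order of thresholds, and stopping once the best available value is at least every remaining threshold.*

Induction on $|U|$ in (1) gives the following.

**Observation 2.2.** *We always have $J\ge R$. If $R(V,z)\ge\mu$ for all non-empty $V\subseteq U$ and all $z\ge y$, then $J(U,y)=R(U,y)$. In particular, equality holds when $y\ge\mu$.*

### 2.2 The Exact Guarantee of the Threshold Policy

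Number the edges so that $\theta_1\ge\dots\ge\theta_N$. At step $l<N$, Policy 1 stops if $\max\{y,\mu\}\ge\theta_l$, and otherwise tests edge $l$. With one edge left, it acts optimally. The gap in its analysis is in Lemma 2.12 of the thesis, which applies the stopping rule for two or more untested edges at a state where only one may remain.

**Theorem 2.3.** *For non-negative weights with equal means, Policy 1 earns at least $2/3$ of the optimal expected profit. No larger constant is valid, even for two edges with two-point distributions.*

*Proof.* Assume $N\ge2$, and let $A$ be the expected profit of Policy 1. By Observation 2.2, the optimum is at most $J([N],\mu)=R([N],\mu)$. Define

$$L=R([N],\mu)-A,\qquad K=\max_{i<N}\kappa_i,\qquad u=\mathbb E(\kappa_N-\mu)^+.$$

Policy 1 earns the same as the policy of Fact 2.1 started at $([N],\mu)$, unless it reaches the last edge with $y<\mu$. In that event $y=K$, and it earns $\max\{\mu,R(\{N\},K)\}$ instead of $R(\{N\},\mu)=\mu+u$. Since $R$ is 1-Lipschitz in $y$,

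$$L\le\mathbb E\min\{u,(\mu-K)^+\}.\tag{2}$$

If $u=0$ we are done. Otherwise $\theta_N>\mu\ge0$, so $\kappa_N\ge0$ and $L\le u\le\mathbb E\kappa_N=\mu-c$.

Next, $R([N],\mu)\ge\mathbb E\max\{\mu,K\}+u\Pr(K<\mu)$, so (2) gives $A\ge\mathbb E\max\{\mu,K\}$. Using (2) again,

$$L\le\mathbb E\max\{\mu,K\}-\mathbb EK\le A-(\mu-c).$$

Adding the two bounds on $L$ gives $2L\le A$, which proves the guarantee.

For tightness, take $c=1$, $\mu=2$ and $0<\delta<1/2$. Let $W_1$ equal $(1+\delta+\delta^2-\delta^3)/\delta^2$ with probability $\delta^2$, and $1-\delta$ otherwise. Let $W_2$ equal $2/\delta$ with probability $\delta$, and $0$ otherwise. Then $\theta_1=1/\delta+1-\delta>\theta_2=1/\delta$.

Policy 1 tests edge 1 and, after a low value, takes edge 2 untested. It earns $2+\delta-\delta^2-\delta^3$. Exchanging the roles of the two edges earns $3-2\delta$. Now let $\delta\to0$. ∎

### 2.3 Strong NP-Hardness

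**Theorem 2.4.** *Computing optimal actions, or the optimal expected profit, for selection with testing is NP-hard. This holds even if $c=1$, the weights are non-negative with equal means, and every value and probability is a ratio of polynomially bounded integers. Unless P = NP, the optimal profit on these instances has no FPTAS.*

*Proof.* We reduce from Feedback Arc Set (Karp 1972). Given a digraph on $[n]$ with $n\ge2$, the task is to find an order $\sigma$ of the vertices that minimizes the number $\operatorname{back}(\sigma)$ of backward arcs. By subdividing arcs, we may assume that there are no loops and that any two vertices are joined by at most one arc.

We work with $\mu=0$. Adding a polynomially bounded integer to all weights makes them non-negative and shifts every policy's profit equally.

**Step 1: The instance.** Put

$$\varepsilon=\frac1{100n^8},\qquad a_j=\frac1\varepsilon+j,\qquad T(j)=2(n-j)^2\qquad(0\le j\le n).$$

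For $0\le i<k\le n$, let $B_{ik}$ be $1$ if $i\to k$ is an arc, $-1$ if $k\to i$ is an arc, and $0$ otherwise. For $k\in[n]$, define

$$f_k(i)=T(i)-T(k)-B_{ik}\quad(0\le i<k),\qquad f_k(i)=0\quad(i\ge k).$$

For $1\le j\le k$, let $m_k(j)=f_k(j-1)-2f_k(j)+f_k(j+1)$. For $j<k$ this is non-negative, because $T$ contributes $4$ and $B$ contributes at least $-4$. Also $m_k(k)=f_k(k-1)\ge1$. These numbers sum to $f_k(0)-f_k(1)\le4n-1$, so we may define $m_k(0)>0$ by

$$\sum_{j=0}^km_k(j)=T(k)+4n.$$

Let $s_k=\varepsilon(T(k)+4n)$ and $s=3n^2\varepsilon$. Then $4n\varepsilon\le s_k\le s$.

Each vertex $k$ gives a *regular* edge, whose weight $W_k$ equals

- $h_k=a_k+1/\varepsilon$ with probability $\varepsilon$;
- $a_k$ with probability $\varepsilon(m_k(k)-1)$;
- $a_j$ with probability $\varepsilon m_k(j)$, for $0\le j<k$;
- $\ell_k$ with probability $1-s_k$, where $\ell_k$ is chosen to make the mean zero.

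Then $\theta_k=a_k$, and summing second differences gives

$$\mathbb E(\kappa_k-a_i)^+=\varepsilon f_k(i).\tag{3}$$

Moreover $\mathbb E\kappa_k^+\ge s_k/\varepsilon\ge8$, and hence $\ell_k=-(1+\mathbb E\kappa_k^+)/(1-s_k)\le-9$.

We add one *reserve* edge, numbered $0$. With $q=\varepsilon/(1+\varepsilon)$, its weight is $h_n+1/q$ with probability $q$, and $\ell_0=-3-(n+1)\varepsilon>-4$ otherwise. Its mean is zero, and its threshold $\theta_0=h_n$ is the largest of all.

**Step 2: The loss from postponing the reserve.** Let $y<0$, let $0\in U$, and let $i\in U$ be regular. Define

$$\rho_i=R(U,y)+1-\mathbb E\,R(U-i,\max\{y,W_i\}).$$

With $Y=\max\{y,\max_{k\in U-i}\kappa_k\}$, Fact 2.1 gives

$$\rho_i=1-\varepsilon\,\mathbb E\big(h_i-\max\{Y,a_i\}\big)^+=\varepsilon\,\mathbb E\big(\min\{Y,h_i\}-a_i\big)^+.$$

With probability $q$ we have $\kappa_0=h_n\ge h_i$. Otherwise $Y\le a_n\le h_i$, and only regular edges contribute. Since $(1-q)\varepsilon=q$,

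$$\rho_i=q(1+G_i),\qquad G_i=\mathbb E\max_{k\in U\setminus\{0,i\}}(\kappa_k-a_i)^+,\tag{4}$$

where an empty maximum is $0$. Each term in the maximum is at most $n$, and is non-zero with probability at most $s$. Thus $G_i\le n^2s$ and $\rho_i\le2\varepsilon$.

**Step 3: The form of an optimal policy.** Let $D=J-R$. For every regular $k$,

$$\mathbb E\max\{\ell_0,\kappa_k\}\ge\mathbb E\kappa_k^++\ell_0>0.\tag{5}$$

By Observation 2.2, $D$ vanishes once a non-negative weight has been seen. By (5), it also vanishes once the reserve has been tested.

Consider a state in which the reserve is untested and all tested weights are negative, so that $y\le-9$. If $U=\{0\}$, then $J=0$ and $R=\mathbb E\kappa_0=-1$, so $D=1$. Otherwise $R(U,y)>0$ by (5). Stopping then earns less than $R(U,y)$, and testing the reserve earns exactly $R(U,y)$. Hence

$$D(U,y)=\max\Big\{0,\ \max_{i\in U-0}\big(-\rho_i+(1-s_i)D(U-i,\max\{y,\ell_i\})\big)\Big\}.$$

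Since $n(2\varepsilon+s)<1$, induction shows that the inner maximum is always positive. So, as long as it sees only negative weights, an optimal policy tests the regular edges in some order $\sigma$, and finally takes the reserve untested.

Write $i\prec k$ if $i$ precedes $k$ in $\sigma$, and put $Q_i=\prod_{k\prec i}(1-s_k)$. Unrolling the recursion, the optimal profit is

$$R(\{0,\dots,n\},-\infty)+\prod_{k=1}^n(1-s_k)-q\min_\sigma\Phi(\sigma),\qquad\Phi(\sigma)=\sum_{i=1}^nQ_i(1+G_i).\tag{6}$$

Here the maximum in $G_i$ ranges over $k\succ i$. The order followed by an optimal policy minimizes $\Phi$.

**Step 4: Recovering the feedback arc set.** For non-negative numbers $z_k$ we have $0\le\sum_kz_k-\max_kz_k\le\sum_{k<l}\min\{z_k,z_l\}$. Together with (3) and independence, this gives the first of the estimates

$$\Big|G_i-\varepsilon\sum_{k\succ i}f_k(i)\Big|\le\frac{n^3s^2}2,\qquad\Big|Q_i-1+\sum_{k\prec i}s_k\Big|\le\frac{n^2s^2}2,\qquad(1-Q_i)G_i\le n^3s^2.$$

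The other two follow from the Bonferroni inequalities and $G_i\le n^2s$. Summing over $i$, we obtain

$$\Big|\Phi(\sigma)-n-\sum_{i\prec k}\big(\varepsilon f_k(i)-s_i\big)\Big|\le2n^4s^2<\frac\varepsilon5.$$

Fix vertices $i<k$. The pair contributes $-s_k-\varepsilon B_{ik}$ to the last sum if $i\prec k$, and $-s_k$ if $k\prec i$. Let $m^+$ be the number of arcs directed from a smaller label to a larger one, and put $C=n-\sum_k(k-1)s_k-\varepsilon m^+$. Then

$$|\Phi(\sigma)-C-\varepsilon\operatorname{back}(\sigma)|<\varepsilon/5.$$

Thus every minimizer of $\Phi$ minimizes $\operatorname{back}(\sigma)$. We obtain one by simulating an optimal policy on negative outcomes.

The first two terms of (6) are computable in polynomial time. Knowing the optimal profit to within $q\varepsilon/4$ therefore determines $\min_\sigma\operatorname{back}(\sigma)$. This accuracy is inverse polynomial and the profit is polynomially bounded, which rules out an FPTAS. ∎

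## 3 Linear Optimization with Testing

We now allow an arbitrary feasible set. Section 3.2 gives an exact condition for myopic stopping, and Section 3.3 solves it for non-negative coefficients. Section 3.4 constructs the counterexamples.

### 3.1 Problem Formulation

Let $X\subset\mathbb R^N$ be finite and non-empty, and let $\varphi(w)=\max_{x\in X}w\cdot x$. A state consists of the set $U$ of untested coefficients and a vector $w$, with $w_i=\mu$ for $i\in U$. Stopping earns $\varphi(w)$. The myopic gain of $i\in U$ is $\Gamma_i(w)-c$, where

$$\Gamma_i(w)=\mathbb E\,\varphi(w[i\leftarrow W_i])-\varphi(w).$$

A rule is *optimal* if its decision is optimal at every state. Tested coefficients may take any real value, or any non-negative value when we restrict to non-negative distributions. When some gain is positive, stopping is clearly suboptimal. So only the states where the myopic rule stops need attention.

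Fix $i\ne j$ and all the other coordinates, and write $F(\alpha,\beta)=\varphi(w[i\leftarrow\alpha,\,j\leftarrow\beta])$. Define

$$S(\alpha,\beta)=F(\alpha,\mu)+F(\mu,\beta)-F(\alpha,\beta)-F(\mu,\mu).$$

The condition $S\ge0$ is the triangle inequality $d(\alpha,\beta)\le d(\alpha,\mu)+d(\mu,\beta)$ for the function $d(\alpha,\beta)=F(\alpha,\beta)-\frac12F(\alpha,\alpha)-\frac12F(\beta,\beta)$.

### 3.2 An Exact Condition for Myopic Stopping

For $i,j\in U$, the definitions give

$$\Gamma_i(w)-\Gamma_i(w[j\leftarrow\beta])=\mathbb E\,S(W_i,\beta).\tag{7}$$

**Lemma 3.1** (Attias 2016, Theorem 4.3). *If (7) is always non-negative, the myopic stopping rule is optimal.*

*Proof.* If no gain is positive, none is positive after a test. By induction on $|U|$, it is optimal to stop after that test. The test is then worth only its myopic gain. ∎

**Theorem 3.2.**

(a) *The myopic stopping rule is optimal on $X$ for all equal-mean distributions and all costs if and only if $S(\alpha,\beta)\ge0$ for all $i\ne j$, all $\alpha,\beta,\mu\in\mathbb R$, and all values of the other coordinates.*

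(b) *If it is optimal for all non-negative equal-mean distributions and all costs, then $S(\alpha,\beta)\ge0$ whenever $0\le\alpha<\mu<\beta$ and the other coordinates are non-negative.*

*Proof.* Sufficiency in (a) is Lemma 3.1. For necessity in both parts, suppose $S(\alpha,\beta)<0$, which implies $\alpha,\beta\ne\mu$. Consider the state with $U=\{i,j\}$.

Let $W_i$ equal $\alpha$ with probability $1-\eta$, and otherwise the value that makes its mean $\mu$. In case (b) this variable is non-negative. Since $\varphi$ is Lipschitz, $S(\cdot,\beta)$ is bounded. Hence $\gamma:=-\mathbb E\,S(W_i,\beta)>0$ for small $\eta$.

The convex function $F(\mu,\cdot)$ has slope $\max_{x\in X}x_j$ near $+\infty$, and slope $\min_{x\in X}x_j$ near $-\infty$. It is not affine, since otherwise $x_j$ would be constant on $X$ and $S$ would vanish.

In case (b), it is not affine even on $[\mu,\infty)$. If it were, its slope there would be $\max_xx_j$. This would give $F(\mu,\beta)-F(\mu,\mu)\ge F(\alpha,\beta)-F(\alpha,\mu)$, that is, $S(\alpha,\beta)\ge0$.

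By strict Jensen's inequality, there is therefore a variable $W_j$ with mean $\mu$, an atom at $\beta$, and $\Gamma_j>0$. In case (b) it can be taken non-negative.

Mixing $W_i$ with the constant $\mu$ scales $\Gamma_i$ and $\gamma$ by a common factor. Mixing $W_j$ with $\mu$ scales $\Gamma_j$. Doing these in turn, we can arrange that $\Gamma_i<\Gamma_j<\Gamma_i+\gamma$.

Take $c=\Gamma_j$. The myopic rule stops. However, testing $j$ has gain zero, and by (7) the outcome $\beta$ raises the gain of $i$ to $\Gamma_i+\gamma-c>0$. So stopping is suboptimal. ∎

### 3.3 Non-negative Coefficients: Only Polymatroids

Write $x(A)=\sum_{k\in A}x_k$, and let $f(A)=\max_{x\in X}x(A)$. The *greedy vector* of an ordering of $[N]$ is the vector $x$ with $x(A)=f(A)$ for every prefix $A$ (Edmonds 1970).

**Theorem 3.3.** *The myopic stopping rule is optimal on $X$ for all non-negative equal-mean distributions and all costs if and only if $f$ is submodular and $X$ contains the greedy vector of every ordering.*

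In that case the greedy algorithm is optimal for every $w\ge0$. If also $X\subset\mathbb R_+^N$, then $f$ is non-decreasing, and for $w\ge0$ the problem is linear optimization over the polymatroid of $f$.

*Proof.* Sufficiency is essentially Theorem 3.11 of the thesis, and we include a short argument. For $w\ge0$, the function $\varphi$ is the Lovász extension $\int_0^\infty f(\{k:w_k>t\})\,dt$ (Lovász 1983). Each level $t$ contributes to $S$ either zero or a term $f(A+i)+f(A+j)-f(A+i+j)-f(A)\ge0$. Now apply Lemma 3.1.

For necessity, fix an ordering, say $1,\dots,N$. For $t\in\mathbb R_+^N$, let $w(t)=\sum_kt_k\mathbf 1_{[k]}$ and

$$H(t)=\sum_kt_kf([k])-\varphi(w(t))=\min_{x\in X}\sum_kt_k\big(f([k])-x([k])\big).$$

The function $H$ is non-negative and non-decreasing. Choosing $x$ with $x([k])=f([k])$ shows that $H$ is bounded in $t_k$ when the other entries are fixed. It also shows that $H(t)=0$ when $t$ has at most one non-zero entry.

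Suppose that $H(t)>0$ for some $t$, chosen with minimal support. Let $k<l$ be the two smallest indices in that support, and let $h(\tau)=H(t[k\leftarrow\tau])$. We claim that $h$ is superadditive.

Let $\tau,\tau'>0$ and $t^0=t[k\leftarrow\tau+\tau']$. The vector $w(t^0)$ has a constant value $\alpha>0$ on $\{k+1,\dots,l\}$, and the value $\beta=\alpha+\tau+\tau'$ on $[k]$. Put $\mu=\alpha+\tau$. Consider lowering the block $[k]$ to $\mu$, raising the block $\{k+1,\dots,l\}$ to $\mu$, or doing both. The results are $w(t^1)$, $w(t^2)$ and $w(t^3)$, where

$$t^1=t[k\leftarrow\tau],\qquad t^2=t[k\leftarrow\tau',\,l\leftarrow t_l+\tau],\qquad t^3=t[k\leftarrow0,\,l\leftarrow t_l+\tau].$$

Make these changes one coordinate at a time, and sum the inequalities of Theorem 3.2(b) over all pairs with one coordinate in each block. The double sum telescopes to

$$\varphi(w(t^1))+\varphi(w(t^2))\ge\varphi(w(t^0))+\varphi(w(t^3)).$$

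Since $t^1+t^2=t^0+t^3$, this says that $H(t^0)+H(t^3)\ge H(t^1)+H(t^2)$. By minimality, $H(t^3)=0$. By monotonicity, $H(t^2)\ge h(\tau')$. This proves the claim.

It follows that $h(2^mt_k)\ge2^mh(t_k)\to\infty$, contradicting boundedness. Hence $H\equiv0$, and $H(1,\dots,1)=0$ means that $X$ contains the greedy vector.

Finally, given sets $A$ and $A'$, take the greedy vector $x$ of an ordering in which $A\cap A'$ and $A\cup A'$ are prefixes. Then $f(A\cap A')+f(A\cup A')=x(A)+x(A')\le f(A)+f(A')$. ∎

### 3.4 Coefficients of Both Signs: Every 0/1 Polytope Is a Face

**Theorem 3.4.** *Let $\mathcal F\subseteq\{0,1\}^n$ be non-empty, where $n\ge1$, and let $N=n+2$. There is a set $X\subseteq\{1,\dots,392n^2\}^N$, invariant under permutations of the coordinates, with the following properties.*

1. *The myopic stopping rule is optimal on $X$ for all equal-mean distributions and all costs.*
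2. *For all i.i.d. coefficients with finite mean and all costs, the myopic policy is optimal on $X$, however ties are broken.*
3. *Some face of $\operatorname{conv}X$ is affinely isomorphic to $\operatorname{conv}\mathcal F$. Linear optimization over $\mathcal F$ reduces in polynomial time to linear optimization over $X$ with signed weights, and the reduction preserves polynomial bounds on the weights.*
4. *Membership in $X$ is decidable in polynomial time, given a membership test for $\mathcal F$.*

The construction has three parts. A large permutohedron secures the triangle inequality when $\alpha$ and $\beta$ lie on the same side of $\mu$. A zonotope with positive generators secures it when they lie on opposite sides. A copy of $\mathcal F$ is then placed so that it matters only where the zonotope leaves enough slack.

**The Construction.** In $\mathbb R^N$, let $E=e_2-e_1$, and let $D_k=e_k-2e_{k+1}+e_{k+2}$ for $k\in[n]$. The vectors $\mathbf 1,E,D_1,\dots,D_n$ form a basis, since only the zero vector is orthogonal to all of them. Define

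$$\mathcal A=\{24\cdot\mathbf 1\pm2D_k:k\in[n]\},\qquad Z=\Big\{\sum_{a\in\mathcal A}\pm a\Big\},\qquad Q=\Big\{E+\sum_k\chi_kD_k:\chi\in\mathcal F\Big\}.$$

Entries of vectors in $\mathcal A$ lie in $[20,28]$, and entries of vectors in $Q$ lie in $[-3,3]$. So all entries in $Z\cup Q$ have absolute value at most $\Lambda=56n$.

Let $\nu=(1,2,\dots,N)$. We take $X$ to be the set of all coordinate permutations of the vectors $2\Lambda\nu+b$ with $b\in Z\cup Q$. Each vector $2\Lambda\nu+b$ is non-decreasing, with entries between $\Lambda$ and $(2N+1)\Lambda\le392n^2$.

Write $w^\uparrow$ for the non-decreasing rearrangement of $w$. By the rearrangement inequality,

$$\varphi(w)=2\Lambda\,\nu\cdot w^\uparrow+\psi(w^\uparrow),\qquad\psi(u)=\max\Big\{g(u),\ \max_{b\in Q}b\cdot u\Big\},\qquad g(u)=\sum_{a\in\mathcal A}|a\cdot u|.\tag{8}$$

The next lemma confines the region in which $Q$ matters.

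**Lemma 3.5.** *If $\psi(u)>g(u)$, then $u_{k+1}-u_k>g(u)/2$ for all $k<N$.*

*Proof.* Let $\omega=\sum_k|D_k\cdot u|$. Pairing the two generators for each $k$ gives $g(u)\ge4\omega$. The hypothesis gives $g(u)<\psi(u)\le E\cdot u+\omega$. The first gap of $u$ is $E\cdot u$, and consecutive gaps differ by $D_k\cdot u$. So every gap is at least $E\cdot u-\omega>g(u)-2\omega\ge g(u)/2$. ∎

*Proof of Theorem 3.4.* Steps 1–3 show that $S\ge0$, and Step 4 derives the four properties. By (8), we can write $S=2\Lambda S_\nu+S_\psi$, where $S_\nu$ and $S_\psi$ are defined from $\nu\cdot w^\uparrow$ and $\psi(w^\uparrow)$ as $S$ is defined from $\varphi$.

**Step 1: Values on the same side of $\mu$.** Put $\lambda=\min\{|\alpha-\mu|,|\beta-\mu|\}$. We have $\nu\cdot w^\uparrow=\sum_kw_k+\sum_{k<l}\max\{w_k,w_l\}$, and only the term $\max\{w_i,w_j\}$ contributes to $S_\nu$. Therefore

$$S_\nu=\begin{cases}\lambda&\text{if }(\alpha-\mu)(\beta-\mu)\ge0,\\0&\text{otherwise.}\end{cases}\tag{9}$$

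Sorting does not increase $\ell_1$ distances, so $w\mapsto\psi(w^\uparrow)$ is $\Lambda$-Lipschitz in $\ell_1$. Pairing the four terms of $S_\psi$ in the two possible ways gives $|S_\psi|\le2\Lambda\lambda$. Thus $S\ge0$ in the first case of (9).

**Step 2: Values on opposite sides, where $Q$ is inactive.** By symmetry, assume $\alpha<\mu<\beta$. We must show that $S_\psi\ge0$.

Let $u$ be the sorted coefficient vector at $(\alpha,\beta)$. Suppose that $m$ of the other coordinates are at most $\mu$. Raising $\alpha$ to $\mu$ changes only the first $m+1$ sorted positions, and lowering $\beta$ to $\mu$ changes only the remaining ones. Hence the sorted vectors at $(\mu,\beta)$, $(\alpha,\mu)$ and $(\mu,\mu)$ are

$$u+p,\qquad u-r,\qquad v=u+p-r,$$

where $p,r\ge0$, $\|p\|_1=\mu-\alpha$ and $\|r\|_1=\beta-\mu$.

The vector $v$ has two equal entries, so $\psi(v)=g(v)$ by Lemma 3.5. We therefore need

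$$\psi(u+p)+\psi(u-r)\ge\psi(u)+g(v).\tag{10}$$

Suppose first that $\psi(u)=g(u)$. For $a\in\mathcal A$, both $a\cdot p$ and $a\cdot r$ are non-negative. Convexity of the absolute value gives

$$|a\cdot(u+p)|+|a\cdot(u-r)|\ge|a\cdot u|+|a\cdot v|.$$

Summing over $a$ and using $\psi\ge g$ proves (10).

**Step 3: Values on opposite sides, where $Q$ is active.** Now let $\psi(u)=b\cdot u>g(u)$ with $b\in Q$. Since $\alpha$ and $\beta$ are distinct entries of $u$, Lemma 3.5 gives

$$g(u)<2(\beta-\alpha)=2(\|p\|_1+\|r\|_1).$$

Assume that $\|p\|_1\ge\|r\|_1$. Then $|a\cdot u|\le4\|p\|_1$ for every $a\in\mathcal A$. Using $|z|-|z-z'|\ge\min\{z',2z-z'\}$, we get

$$\begin{aligned}|a\cdot(u+p)|-|a\cdot v|&\ge\min\{a\cdot r,\ 2a\cdot u+2a\cdot p-a\cdot r\}\\&\ge\min\{20\|r\|_1,\ (-8+40-28)\|p\|_1\}\ \ge\ 4\|r\|_1.\end{aligned}$$

Hence $\psi(u+p)-g(v)\ge4\|r\|_1$. On the other hand,

$$\psi(u-r)-\psi(u)\ge-b\cdot r\ge-3\|r\|_1.$$

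Adding these two bounds proves (10).

If $\|r\|_1>\|p\|_1$, apply the same estimate to $(-u,r,p)$ in place of $(u,p,r)$. As $g$ is even, this gives $\psi(u-r)-g(v)\ge4\|p\|_1$. Since $\psi(u+p)-\psi(u)\ge b\cdot p\ge-3\|p\|_1$, inequality (10) follows again.

**Step 4: The four properties.** Property 1 now follows from Theorem 3.2(a). For i.i.d. coefficients, the permutation invariance of $X$ makes all untested coefficients interchangeable. Whenever some test is optimal, every test is. This gives Property 2.

For Property 3, take $\omega\in\mathbb Z^n$, and let $u$ solve

$$\mathbf 1\cdot u=0,\qquad E\cdot u=5\|\omega\|_1+1,\qquad D_k\cdot u=\omega_k\quad(k\in[n]).$$

The vector $Nu$ is integral, with entries polynomially bounded in $n$ and $\|\omega\|_1$. All gaps of $u$ are positive, so only non-decreasing vectors of $X$ can be optimal for $u$. Also $g(u)=4\|\omega\|_1$, while every $b\in Q$ has $b\cdot u\ge4\|\omega\|_1+1$. The optimal solutions for $u$ are thus exactly the vectors

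$$2\Lambda\nu+E+\sum_k\chi_kD_k,\qquad\chi\in\arg\max_{\chi'\in\mathcal F}\omega\cdot\chi'.$$

The $D_k$ are linearly independent, so $\chi$ can be recovered from such a vector. This is the reduction, and $\omega=0$ exposes the required face.

For Property 4, note that $x\in X$ if and only if $x^\uparrow-2\Lambda\nu\in Z\cup Q$. Expand this vector in the basis $\mathbf 1,E,D_1,\dots,D_n$. Membership in $Q$ then takes one query to $\mathcal F$. The members of $Z$ are the vectors $48t\mathbf 1+4\sum_k\tau_kD_k$, where $\tau\in\{0,\pm1\}^n$ and $t$ is a sum of signs, one for each zero entry of $\tau$. This is easy to check. ∎

**Corollary 3.6.** *There is a strongly NP-hard linear optimization problem, with signed weights and efficiently recognizable feasible solutions, on which the myopic policy is optimal for all i.i.d. coefficients with finite mean and all costs.*

*Proof.* Let $\mathcal F$ be the set of Hamiltonian cycles of a complete graph. ∎

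Unless P = NP, this problem has no efficient greedy algorithm, however that term is defined. Unconditionally, its optimal solution is not determined by the order of the coefficients, since all the vectors $u$ in Step 4 are increasing.

Theorem 3.3 shows that negative coefficients cannot be avoided in Property 1. They can be avoided if the class of distributions is smaller.

**Proposition 3.7.** *Let $X'$ consist of all coordinate permutations of the vectors $12\nu+b$ with $b\in Q$. On $X'$, the myopic stopping rule is optimal for all costs and all distributions that are symmetric about a common mean. If the distributions are also identical, the myopic policy is optimal. Linear optimization over $\mathcal F$ reduces in polynomial time to linear optimization over $X'$ with positive weights.*

*Proof.* Now $\varphi(w)=12\,\nu\cdot w^\uparrow+\max_{b\in Q}b\cdot w^\uparrow$. As in Step 1, $S\ge12S_\nu-6\lambda$. Substitute $\alpha=W_i$. By (9) and the symmetry of $W_i$, we have $\mathbb ES_\nu=\frac12\mathbb E\lambda$. So $\mathbb E\,S(W_i,\beta)\ge0$, and Lemma 3.1 applies. The second claim follows from permutation invariance.

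For the reduction, take $u_1=1$, $E\cdot u=\|\omega\|_1+1$ and $D_k\cdot u=\omega_k$. This vector is positive and increasing, and its optimal solutions again encode the maximizers of $\omega$ over $\mathcal F$. ∎

## 4 Concluding Remarks and Future Work

The two decisions of a testing policy behave very differently under equal means. In selection, myopic stopping is optimal, yet choosing the testing order is strongly NP-hard. On the sets of Theorem 3.4 with i.i.d. coefficients, both decisions are myopic, yet the deterministic problem can be NP-hard.

Several questions remain. Our hardness proof uses supports that grow with $N$, and we do not know the complexity of equal-mean, equal-cost selection with two-point distributions. Our counterexamples establish an optimal testing order only for identical distributions, and their feasible vectors are not 0/1. They leave open whether the conjecture holds for 0/1 problems with i.i.d. coefficients.
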